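\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}

\title{On-line multilevel Pick-Freeze algorithm:\\ a near-parametric risk bound in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Costa, Gadat, Gendre and Klein estimate the $2^p$ Sobol' indices of a code with $p$ inputs by minimizing a criterion $\Phi^a$, where $a$ is a distribution on subsets of inputs. For uniform $a$ and an output with a fourth moment, they bound the excess risk by $n^{-1/2}$ times a constant exponential in $p$. Under the same assumption, we give an online algorithm whose excess risk after $n$ evaluations is of order at most $\min\{p^2,\log(ep)\log^2 n\}/n$. This is optimal up to logarithms, and out of reach of independent Pick-Freeze pairs. We also study the role of $a$, for bounded codes and non-adaptive designs. If $a$ freezes each input independently with probability $\rho\in(0,1)$, the rate $1/n$ is attainable up to logarithms if and only if $\rho\le 1/2$. For the least favourable $a$, the exponent $1/2$ is optimal.
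\end{abstract}

\section{Introduction}

\subsection{Motivation}

When a numerical code is expensive, the cost of a sensitivity study is the number of runs that it needs. For an output $Y=f(X^1,\dots,X^p)$ with independent inputs, the influence of a group $u$ of inputs is usually measured by the closed Sobol' index \cite{Sobol}
\[
\Sigma^*_u=\frac{\Var(\E[Y\mid X^i,\ i\in u])}{\Var(Y)}.
\]
There are $2^p$ such indices. We ask how many runs are needed to estimate the whole collection, with no regularity assumption on $f$.

A first class of methods treats the indices one by one. The Pick-Freeze estimator of a single index converges at the parametric rate \cite{Janon}, so that sharing $n$ runs among all indices gives squared errors of order $2^p/n$. Owen \cite{Owen} studied how evaluations at hybrids of two input vectors can be reused for several indices. Nested designs \cite{ZC} and multilevel methods based on a hierarchy of approximations of the code \cite{MDL} have also been applied to prescribed indices.

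A second approach uses the constraints that link the indices. Costa, Gadat, Gendre and Klein \cite{CGGK} write the vector of Sobol' indices as the minimizer of a function $\Phi^a$ on a simplex, and apply stochastic mirror descent to independent Pick-Freeze pairs. The excess risk is $\Var(Y)/2$ times the mean squared error on $\Sigma^*_U$, with $U\sim a$. Their main quantitative result \cite[Theorem 3.4]{CGGK} bounds it, for a tuned step size, by a quantity whose leading term is proportional to
\begin{equation}\label{eq:old}
\Big(\sum_u a_u4^{|u|}\Big)^{1/4}\frac1{\sqrt n}.
\end{equation}
For the uniform distribution, which performs best in their experiments, the prefactor is $(5/2)^{p/4}$.

Known techniques can remove this prefactor, but they do not improve the exponent of $n$ in high dimension. The $\ell^1$--$\ell^\infty$ analysis of mirror descent \cite{NJLS} gives $\sqrt{p/n}$. The optimal rate of convex aggregation of $2^p$ functions \cite{Tsy03} is faster than $n^{-1/2}$ only when $n\gg4^p$. Feldman and Kothari \cite{FK} learn coverage functions, of which $u\mapsto1-\Sigma^*_{u^c}$ is an example, to error $\varepsilon$ from $\log p\cdot\tilde O(\varepsilon^{-4})$ uniform examples. This again corresponds to $\varepsilon^2\approx n^{-1/2}$.

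Our aim is to replace \eqref{eq:old}, for uniform $a$, by
\[
\frac{\min\{p^2,\ \log(ep)\log^2n\}}{n},
\]
with the same criterion and the same moment assumption, and still without storing the data. This requires a new design of experiments, since we prove that no estimator based on Pick-Freeze pairs can improve the exponent $1/2$ in high dimension. We also address the influence of $a$, a question raised in \cite[Section 5]{CGGK}, and find that the uniform distribution lies exactly at a threshold.

\subsection{Organisation of the paper}

Section \ref{sec:spec} expresses the excess risk through a power spectrum. Section \ref{sec:algo} describes the algorithm and states the results, the main one being Theorem \ref{th:main}. Section \ref{sec:concl} discusses their limits. The upper bounds are proved in Appendix \ref{app:up} and the lower bounds in Appendix \ref{app:low}.

\section{Spectral characterization of Sobol' indices}\label{sec:spec}

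\subsection{Framework and notations}

\paragraph{Numerical code}
The coordinates of $X=(X^1,\dots,X^p)$ are independent and can be simulated. For $Y=f(X)$ we set
\[
m=\E Y,\qquad V=\Var(Y)>0,\qquad \mu_4=\E(Y-m)^4<\infty .
\]
The letters $C$ and $c_0$ denote positive universal constants, which may change from line to line.

\paragraph{Subsets}
Let $\Upsilon$ be the set of the $q=2^p$ subsets of $[p]=\{1,\dots,p\}$. For a distribution $a$ on $\Upsilon$ and $x\in\mathbb R^\Upsilon$, let $\|x\|_a^2=\sum_ua_ux_u^2$. We write $\pi_\rho(u)=\rho^{|u|}(1-\rho)^{p-|u|}$, so that $\pi_{1/2}$ is uniform.

\paragraph{Sobol' indices}
Let $\Delta_q$ be the set of probability vectors $s$ on $\Upsilon$ with $s_\emptyset=0$, and let $\Sigma_u(s)=\sum_{v\subset u}s_v\in[0,1]$. By Hoeffding's decomposition, the vector $S^*$ of Sobol' indices is the unique element of $\Delta_q$ with $\Sigma(S^*)=\Sigma^*$.

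\paragraph{Excess risk}
Let $X^{(u)}$ be obtained from $X$ by resampling the coordinates outside $u$, and let $Y^{(u)}=f(X^{(u)})$. The Pick-Freeze identity is $\operatorname{Cov}(Y,Y^{(u)})=V\Sigma^*_u$. The criterion of \cite[Equations (8) and (10)]{CGGK} is
\[
\Phi^a(s)=\frac12\sum_{u}a_u\,\E\Big[\big((Y-m)\Sigma_u(s)-(Y^{(u)}-m)\big)^2\Big].
\]
Expanding the square gives
\begin{equation}\label{eq:excess}
\cE_a(s):=\Phi^a(s)-\min\Phi^a=\frac V2\,\|\Sigma(s)-\Sigma^*\|_a^2 .
\end{equation}

\subsection{Pick-Freeze trick with many points}

Fix $\rho\in(0,1/2]$. A \emph{frame} is a pair $\omega=(X_{+1},X_{-1})$ of independent copies of $X$. A \emph{draw} $(\zeta,Z)$ from the frame is built independently in each coordinate $i$. The sign $\zeta_i$ is uniform. The input $Z^i$ equals $X^i_{\zeta_i}$ with probability $\sqrt{2\rho}$, and is a fresh copy of $X^i$ otherwise. Thus $Z$ has the law of $X$. For $\rho=1/2$, it is a random hybrid of the two vectors of the frame.

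Given a centering constant $c$, we set for $T\in\Upsilon$
\begin{equation}\label{eq:xi}
\xi_T=(f(Z)-c)\prod_{i\in T}\zeta_i,\qquad \beta_T=\E[\xi_T\mid\omega],\qquad \theta_T=\E\beta_T^2 .
\end{equation}
We also set $\sigma^2=\E[(f(Z)-c)^2\mid\omega]$ and $\nu_k=\E(Y-c)^k$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_T\beta_T^2\le\sigma^2 .
\end{equation}
The functions $e_T(u)=\prod_{i\in T}(\rho^{-1}\un_{i\in u}-1)$ are orthogonal in $L^2(\pi_\rho)$, with squared norms $w_T=((1-\rho)/\rho)^{|T|}$.

\begin{prop}[Spectral characterization]\label{prop:spec}
We have
\[
F:=\sum_T\theta_Te_T=(m-c)^2+V\Sigma^*,\qquad \sum_Tw_T\theta_T=\nu_2,\qquad \theta_T\le\rho^{|T|}\nu_2 .
\]
\end{prop}

For $\rho=1/2$, this is the Walsh transform of Owen's formula for the cross moments of hybrid points \cite[Theorem 2]{Owen}. The summability and decay of the coefficients are then known properties of coverage functions \cite{FK}. The proposition reduces our problem to the estimation of the vector $\theta$ in a Euclidean norm.

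\section{Online estimation of Sobol' indices with multilevel Pick-Freeze}\label{sec:algo}

\subsection{The multilevel Pick-Freeze algorithm}

Many draws per frame are needed to see the small coefficients $\beta_T$, and many frames are needed to average the large ones. We reconcile these requirements with blocks of all dyadic lengths, as in multilevel Monte Carlo \cite{Giles}. As in Fourier methods of learning theory \cite{KM}, only large empirical coefficients are retained. The key feature is that a block estimates $\beta_T^2$ only if $T$ is retained \emph{for the first time} at the level of that block.

To see why this helps, take $\rho=1/2$ and ignore logarithms. A coefficient is retained after about $\sigma^2/\beta_T^2$ draws, and the estimate of its square then has second moment about $\beta_T^4$. The product of cost and variance is $\sigma^2\beta_T^2$. By \eqref{eq:bessel}, its sum over $T$ is at most $\sigma^4$, whatever the dimension.

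For a budget $n\ge6$, let $J_n$ be the largest integer $j$ with $6(j+1)2^j\le n$, and set
\[
\cT=\{T\in\Upsilon:\rho^{|T|}\ge1/n\},\quad N=|\cT|,\quad \ell=\min\{p,\lfloor\log_2n\rfloor\},\quad L=\ell\log(ep/\ell).
\]
The elements of $\cT$ have size at most $\ell$, so $\log N\le L$. Also $\ell\le L\le p$. Let $\bar\xi^{(i)}$ be the mean of $(\xi_T)_{T\in\cT}$ over the first $2^i$ draws from a frame. Lists $A_0,\dots,A_J\subset\cT$ are defined by one of two rules.
\begin{itemize}
\item \textbf{Rank rule} (for $\rho=1/2$). Take $J=\min\{J_n,p\}$. The list $A_i$ consists of the $\min\{2^i,N\}$ sets with the largest $|\bar\xi^{(i)}_T|$, ties being broken in a fixed order.
\item \textbf{Threshold rule} (for $\rho\le1/2$ and $|f|\le1$). Take $J=J_n$ and $t=\sqrt{8\log(N^2n^3)}$. The list is $A_i=\{T\in\cT:|\bar\xi^{(i)}_T|>2t\,2^{-i/2}\}$.
\end{itemize}

\begin{algorithm}[ht]
\caption{Multilevel Pick-Freeze algorithm}\label{algo}
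\begin{enumerate}
\item From $\lfloor n/2\rfloor$ independent copies of $Y$, compute the empirical mean $\hat m$ and the unbiased empirical variance $\hat V$. Use $c=\hat m$ in \eqref{eq:xi}, and set $\hat\theta=0$.
\item For $j=0,\dots,J$, repeat the following block $R_j=\lfloor n/(6(J+1)2^j)\rfloor$ times.
\begin{enumerate}
\item Sample a new frame. Compute $A_0,\dots,A_j$ from its first $2^j$ draws.
\item Compute the means $\xi'$ and $\xi''$ of $\xi$ over two further groups of $2^j$ draws from this frame.
\item For each $T\in A_j\setminus\bigcup_{i<j}A_i$, add $\xi'_T\xi''_T/R_j$ to $\hat\theta_T$.
\end{enumerate}
\item With $\hat F=\sum_{T\in\cT}\hat\theta_Te_T$, return $\hat S_n\in\arg\min_{s\in\Delta_q}\|\hat F-\hat V\,\Sigma(s)\|_{\pi_\rho}$.
\end{enumerate}
\end{algorithm}

Algorithm \ref{algo} uses at most $n$ evaluations. Each one updates running sums and is then discarded, so Steps 1 and 2 store $O(N+p)$ numbers, with $N\le2^p$. The rank rule has no tuning parameter and needs no knowledge of the moments of $Y$.

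\subsection{Theoretical results}

\paragraph{Non-asymptotic upper bound}
Our main result holds for any independent inputs and any code with a fourth moment.

\begin{theo}[Near-parametric risk bound]\label{th:main}
Let $\hat S_n$ be the output of Algorithm \ref{algo} with $\rho=1/2$ and the rank rule. If $a$ is uniform, then for all $p\ge1$ and $n\ge6$,
\[
\E[\Phi^a(\hat S_n)]-\min\Phi^a\le C\,\frac{\mu_4}{V}\,\frac{\ell L}{n}\le C\,\frac{\mu_4}{V}\,\frac{\min\{p^2,\ \log(ep)\log_2^2n\}}{n}.
\]
For any other $a$, the same bound holds with the additional factor $2^p\max_ua_u$.
\end{theo}

The horizon need not be known. Run the algorithm with budgets $8,16,32,\dots$, and let $\tilde S_n$ be the last output available after $n\ge8$ evaluations.

\begin{cor}[Horizon-free version]\label{cor}
The bounds of Theorem \ref{th:main} hold for $\tilde S_n$. Moreover, for fixed $f$ and every $\varepsilon>0$, we have $\|\tilde S_n-S^*\|_2^2=o\big((\log n)^{1+\varepsilon}/n\big)$ almost surely.
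\end{cor}

\paragraph{Limits of Pick-Freeze pairs}
A design is \emph{non-adaptive} if its points are chosen, possibly at random, without looking at the outputs. This is the case for Algorithm \ref{algo}, and for the algorithm analysed in \cite{CGGK}. With uniform inputs on $[0,1]^p$, define
\[
\cR_n(a)=\inf_{\hat S}\ \sup_{|f|\le1}\ \E\,\cE_a(\hat S),
\]
where $\cE_a=0$ if $V=0$. The infimum is over non-adaptive designs with $n$ points and estimators with values in $\Delta_q$. Let $\cR^{\rm PF}_n(a)$ be the same quantity when the design consists of $\lfloor n/2\rfloor$ independent pairs $(X_k,X_k^{(U_k)})$. The sets $U_k$ are independent of the inputs and may have any law.

\begin{theo}[Lower bound for pairs]\label{th:pf}
For every $\varepsilon>0$ there is $C_\varepsilon$ such that
\[
\cR_n^{\rm PF}(\pi_{1/2})\ge n^{-1/2-\varepsilon}\qquad\text{whenever } n\ge C_\varepsilon \text{ and } p\ge C_\varepsilon\log n .
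\]
\end{theo}

Hence no choice of step sizes or averaging in \cite{CGGK} could give Theorem \ref{th:main}.

\paragraph{Influence of $a$}
The next result shows that Theorem \ref{th:main} is optimal up to logarithms. It also identifies the distributions $\pi_\rho$ for which such a bound is possible.

\begin{theo}[Threshold at $\rho=1/2$]\label{th:rho}\leavevmode
\begin{itemize}
\item[$i)$] If $0<\rho\le1/2$, $p\ge2$ and $n\ge6$, then
\[
\frac{\rho(1-\rho)}{32\,n}\le\cR_n(\pi_\rho)\le C\,\frac{\log(ep)\log^2n}{n}.
\]
The upper bound is attained by Algorithm \ref{algo} with the threshold rule.
\item[$ii)$] If $1/2<\rho<1$, there are $\varepsilon_\rho>0$ and $C_\rho$ such that
\[
\cR_n(\pi_\rho)\ge n^{-1+\varepsilon_\rho}\qquad\text{whenever } n\ge C_\rho \text{ and } p\ge C_\rho\log n .
\]
\end{itemize}
\end{theo}

For arbitrary $a$, we return to the mirror algorithm of \cite{CGGK}. Let $(Y_k,Y_k^{(U_k)})$ be independent Pick-Freeze pairs with $U_k\sim a$, and let $\hat m_k$ be the mean of $Y_1,\dots,Y_k$. Starting from $s_1$ uniform on the non-empty subsets, set
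\begin{gather*}
s_{k+1,v}\propto s_{k,v}\exp(-\eta\,d_{k+1}\un_{v\subset U_{k+1}}),\\
d_{k+1}=(Y_{k+1}-\hat m_k)\big[(Y_{k+1}-\hat m_k)\Sigma_{U_{k+1}}(s_k)-(Y_{k+1}^{(U_{k+1})}-\hat m_k)\big].
\end{gather*}
The average $\bar s_n=n^{-1}\sum_{k\le n}s_k$ uses at most $2n$ evaluations.

\begin{theo}[Arbitrary distributions]\label{th:any}\leavevmode
\begin{itemize}
\item[$i)$] For every $a$, the step size $\eta=\eta_0\sqrt{p/n}$ gives
\[
\E[\Phi^a(\bar s_n)]-\min\Phi^a\le\Big(\frac1{2\eta_0}+4\eta_0\mu_4\Big)\sqrt{\frac pn}+\frac{V(1+\log n)}{2n}.
\]
\item[$ii)$] For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. If $n\ge C_\varepsilon$ and $p\ge(\log n)^{C_\varepsilon}$, then some $a$ with $\min_ua_u>0$ satisfies $\cR_n(a)\ge n^{-1/2-\varepsilon}$.
\end{itemize}
\end{theo}

Item $i)$ is an application of the standard analysis in \cite{NJLS}. Item $ii)$ shows that its exponent is sharp: no non-adaptive method has a bound that is valid for all $a$, polynomial in $p$, and of order $n^{-1/2-\varepsilon}$.

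\section{Conclusions and perspectives}\label{sec:concl}

\paragraph{Discussion on the theoretical results}
The exponent of $n$ is now determined for $\pi_\rho$ with $\rho\le1/2$, and for the least favourable $a$. We do not know the exact logarithmic factors, nor the exponent for $\rho>1/2$. Our upper bound for $\rho<1/2$ assumes a bounded output. Our lower bounds are stated for non-adaptive designs only.

\paragraph{Choice of $a$}
The distribution $a$ fixes the loss, and the design can be chosen separately. For uniform $a$,
\[
\cE_a(s)=\frac V2\sum_T\Big(\sum_{v\supset T}2^{-|v|}(s_v-S^*_v)\Big)^2 .
\]
Like the bound of \cite{CGGK}, Theorem \ref{th:main} therefore controls the closed indices on average, and gives little weight to an individual interaction of high order.

\paragraph{Numerical aspects}
We have counted evaluations of $f$, and we report no experiments. Each evaluation updates $N\le(ep/\ell)^\ell$ sums, and Step 3 is a convex quadratic program in $2^p$ variables. An implementation in time polynomial in $n$ and $p$ would be of interest.

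\appendix

\section{Proof of the upper bounds}\label{app:up}

\subsection{Proof of Proposition \ref{prop:spec}}

Set $V_\emptyset=(m-c)^2$ and $V_v=VS^*_v$ for $v\ne\emptyset$, so that $\sum_vV_v=\nu_2$. Take two draws $(\zeta,Z)$ and $(\zeta',Z')$ from the same frame. Let $U$ be the set of $i$ such that $\zeta_i=\zeta_i'$ and neither $Z^i$ nor $Z'^i$ is fresh. Then $U\sim\pi_\rho$. Given the signs and the positions of the fresh coordinates, $(Z,Z')$ is a Pick-Freeze pair with frozen set $U$. Therefore
\[
\theta_T=\sum_vV_v\,\E\Big[\un_{v\subset U}\prod_{i\in T}\zeta_i\zeta_i'\Big]=\sum_{v\supset T}\rho^{|v|}V_v ,
\]
because each $i\in v$ contributes a factor $\rho$, and each $i\in T\setminus v$ a factor $0$. This gives the bound on $\theta_T$. The two identities follow from $\sum_{T\subset v}e_T(u)=\rho^{-|v|}\un_{v\subset u}$ and $\sum_{T\subset v}w_T=\rho^{-|v|}$. \qed

\subsection{Proof of Theorem \ref{th:main} and of the upper bound in Theorem \ref{th:rho}}

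In the first two steps below we condition on $(\hat m,\hat V)$, so that $c$ is fixed. Consider one frame with $2^J$ draws. Let $\tau_T$ be the first $i\le J$ such that $T\in A_i$, with $\tau_T=J+1$ if there is none. Define
\[
G=\sum_{T\in\cT}w_T\Big(2^{\tau_T}\beta_T^4+2^{-\tau_T}\sigma^4\un_{\tau_T\le J}\Big).
\]

\noindent\textbf{Step 1: Variance.}
A block of level $j$ adds $D_{j,T}/R_j$ to $\hat\theta_T$, where $D_{j,T}$ is distributed as $\un_{\tau_T=j}\xi'_T\xi''_T$. The three factors are independent given the frame. Hence
\[
\E D_{j,T}=\E[\un_{\tau_T=j}\beta_T^2],\qquad
\E D_{j,T}^2\le\E\big[\un_{\tau_T=j}(\beta_T^2+2^{-j}\sigma^2)^2\big].
\]
The blocks are independent and $R_j\ge n/(12(J+1)2^j)$, so
\[
\Var(\hat\theta_T)\le\frac{24(J+1)}n\,\E\Big[\un_{\tau_T\le J}\big(2^{\tau_T}\beta_T^4+2^{-\tau_T}\sigma^4\big)\Big].
\]

\noindent\textbf{Step 2: Bias.}
We have $\theta_T-\E\hat\theta_T=\E[\un_{\tau_T=J+1}\beta_T^2]$. If $J<J_n$, the rank rule is in use with $J=p$, so $A_J=\cT$ and the bias is zero. If $J=J_n$, then $n<12(J+1)2^{J+1}$, and Jensen's inequality gives
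\[
(\theta_T-\E\hat\theta_T)^2\le\frac{12(J+1)}n\,\E\big[\un_{\tau_T=J+1}2^{\tau_T}\beta_T^4\big].
\]
By Proposition \ref{prop:spec}, $\sum_{T\notin\cT}w_T\theta_T^2\le\nu_2^2/n\le\nu_4/n$. The orthogonality of the $e_T$ now yields
\begin{equation}\label{eq:F}
\E\|\hat F-F\|_{\pi_\rho}^2\le\frac{24(J+1)\,\E G+\nu_4}{n}.
\end{equation}

\noindent\textbf{Step 3: Return to the simplex.}
The vector $\hat V\Sigma(\hat S_n)$ is the projection of $\hat F$ on a closed convex set containing $\hat V\Sigma^*$. Since closed indices lie in $[0,1]$,
\begin{align*}
V\|\Sigma(\hat S_n)-\Sigma^*\|_{\pi_\rho}&\le\|\hat F-\hat V\Sigma^*\|_{\pi_\rho}+|\hat V-V|\\
&\le\|\hat F-F\|_{\pi_\rho}+(\hat m-m)^2+2|\hat V-V| .
\end{align*}
We now integrate over $(\hat m,\hat V)$. The usual moment formulas give
\[
\E(\hat m-m)^4+\E(\hat V-V)^2\le C\mu_4/n,\qquad \E\nu_4\le16\mu_4,\qquad \E\nu_2\le2V .
\]
With \eqref{eq:excess} and \eqref{eq:F}, we obtain
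\[
\E\,\cE_{\pi_\rho}(\hat S_n)\le C\,\frac{(J+1)\,\E G+\mu_4}{nV}.
\]

\noindent\textbf{Step 4: Conclusion.}
For the rank rule, $J\le\ell$, and Lemma \ref{lem:rank} below gives $\E G\le CL\mu_4$. This proves Theorem \ref{th:main} for uniform $a$. The general case follows from $\cE_a\le(2^p\max_ua_u)\,\cE_{\pi_{1/2}}$.

For the threshold rule, $\mu_4\le4V$, and Lemma \ref{lem:thr} below gives $\E G\le Ct^2V$. Since $J\le\log_2n$ and $t^2\le C\log(ep)\log n$, the upper bound of Theorem \ref{th:rho} follows. \qed

\begin{proof}[Proof of Corollary \ref{cor}]
The last completed run has a budget between $n/4$ and $2n$, which gives the first claim. By Theorem \ref{th:main}, the series $\sum_kk^{-1-\varepsilon}2^k\cE_{\pi_{1/2}}(\hat S_{2^k})$ has finite expectation, so its terms tend to $0$ almost surely. The second claim follows because $s\mapsto\Sigma(s)$ is linear and injective.
\end{proof}

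\subsection{Controls on the selection terms}

Here $c$ is fixed, and $\Gamma=\max_{i\le J,\,T\in\cT}2^{i/2}|\bar\xi^{(i)}_T-\beta_T|$.

\begin{lemma}[Rank rule]\label{lem:rank}
For $\rho=1/2$ and the rank rule, $\E G\le CL\nu_4$.
\end{lemma}

\begin{proof}
Here $w_T=1$. At most $2^i$ sets have $\tau_T=i$ when $i\le J$, so the second terms in $G$ add up to at most $(J+1)\sigma^4$.

If $T\notin A_i$, then $|A_i|=2^i$. By \eqref{eq:bessel}, some $T'\in A_i$ satisfies $|\beta_{T'}|\le\sigma2^{-i/2}$. Since $|\bar\xi^{(i)}_T|\le|\bar\xi^{(i)}_{T'}|$, we get $|\beta_T|\le(\sigma+2\Gamma)2^{-i/2}$. Taking $i=\tau_T-1$ gives $2^{\tau_T}\beta_T^2\le2(\sigma+2\Gamma)^2$, which also holds when $\tau_T=0$. Using \eqref{eq:bessel} again,
\begin{equation}\label{eq:G}
G\le(J+5)\sigma^4+16\sigma^2\Gamma^2 .
\end{equation}

It remains to bound $\Gamma$ given $\omega$. Let $Z_1,Z_2,\dots$ be the inputs of the draws, and set
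\[
H_i=2^{-i}\sum_{k\le2^i}(f(Z_k)-c)^2,\qquad H=\max_{i\le J}H_i,\qquad \varsigma^4=\E[(f(Z)-c)^4\mid\omega].
\]
Given $\omega$, the variable $H_i$ has mean $\sigma^2\le\varsigma^2$ and variance at most $2^{-i}\varsigma^4$. Since $H\le\sigma^2+(\sum_i(H_i-\sigma^2)^2)^{1/2}$, we have $\E[H\mid\omega]\le3\varsigma^2$. By symmetrization with independent signs $\epsilon_k$,
\[
\E[\Gamma^2\mid\omega]\le4\,\E\Big[\max_{i,T}W_{i,T}^2\ \Big|\ \omega\Big],\qquad W_{i,T}=2^{-i/2}\sum_{k\le2^i}\epsilon_k\xi_{k,T}.
\]
Given the draws, Hoeffding's inequality bounds the probability of $\max W_{i,T}^2>x$ by $2N(J+1)e^{-x/(2H)}$. Integrating the minimum of this bound and $1$ gives
\[
\E[\Gamma^2\mid\omega]\le8\log\big(2eN(J+1)\big)\,\E[H\mid\omega]\le CL\varsigma^2 .
\]
We conclude from \eqref{eq:G}, since $J\le L$ and $\E\varsigma^4=\nu_4$.
\end{proof}

\begin{lemma}[Threshold rule]\label{lem:thr}
If $|f|\le1$ and $|c|\le1$, the threshold rule gives $\E G\le Ct^2\nu_2$.
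\end{lemma}

\begin{proof}
We have $|\xi_T|\le2$ and $|\beta_T|\le\sigma\le2$. Suppose that $\Gamma\le t$. Then $T\in A_i$ implies $|\beta_T|>t2^{-i/2}$, and $T\notin A_i$ implies $|\beta_T|\le3t2^{-i/2}$. Hence
\[
2^{\tau_T}\beta_T^2\le18t^2,\qquad 2^{-\tau_T}\un_{\tau_T\le J}\le\beta_T^2/t^2 .
\]
On this event $G\le Ct^2\sum_Tw_T\beta_T^2$, and the sum has expectation at most $\nu_2$ by Proposition \ref{prop:spec}.

In all cases $G\le8Nn^2\sigma^2$, since $w_T\le n$ on $\cT$ and $2^{J+1}\le n$. Hoeffding's inequality gives $\PP(\Gamma>t\mid\omega)\le2N(J+1)e^{-t^2/8}\le1/(Nn^2)$. The event $\{\Gamma>t\}$ thus contributes at most $8\E\sigma^2=8\nu_2$.
\end{proof}

\subsection{Proof of Theorem \ref{th:any} $i)$}

Write $U=U_{k+1}$. By Hoeffding's lemma, the Kullback--Leibler divergence satisfies
\[
\mathrm{KL}(S^*,s_{k+1})-\mathrm{KL}(S^*,s_k)\le-\eta\,d_{k+1}\big(\Sigma_U(s_k)-\Sigma_U^*\big)+\eta^2d_{k+1}^2/8 .
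\]
Given $U$ and the past, the mean of $d_{k+1}$ is $V(\Sigma_U(s_k)-\Sigma_U^*)+(\hat m_k-m)^2(\Sigma_U(s_k)-1)$. Moreover, $\E d_{k+1}^2\le4\E(Y_{k+1}-\hat m_k)^4\le64\mu_4$. The right-hand side therefore has expectation at most
\[
-2\eta\,\E\,\cE_a(s_k)+\eta V/k+8\eta^2\mu_4 .
\]
It suffices to sum over $k\le n$, and to use $\mathrm{KL}(S^*,s_1)\le p$ and the convexity of $\cE_a$. \qed

\section{Proof of the lower bounds}\label{app:low}

\subsection{Lower bound in Theorem \ref{th:rho} $i)$}

Split $[0,1]$ into $2n$ equal intervals, and attach an independent fair bit $b_l$ to the $l$-th one. Let $h$ equal $1$ on the first half of each interval and $-1$ on the second half. Set $f(x)=h(x^1)\operatorname{sign}(x^2-1/2)^{b_l}$ when $x^1$ lies in the $l$-th interval. Then $V=1$, and $\Sigma_u^*$ is the proportion of zero bits whenever $1\in u$ and $2\notin u$. These sets have $\pi_\rho$-mass $\rho(1-\rho)$. At least $n$ bits are unseen, so the posterior variance of the proportion is at least $1/(16n)$. The bound follows from \eqref{eq:excess}. \qed

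\subsection{Reduction to a matrix inequality}

The other lower bounds use Assouad's method \cite[Chapter 2]{Tsy09} with Gaussian random codes; see \cite{Gins} for the ANOVA decomposition of such fields.

Let $d\le p$, and let $\cV$ be a family of non-empty subsets of $[d]$. Let $h_0=1,h_1,\dots,h_M$ be functions from $\cV$ to $\{-1,1\}$, orthonormal for the uniform law on $\cV$. Set
\[
\varphi_j(u)=\frac1{|\cV|}\sum_{v\in\cV}h_j(v)\un_{v\subset u}.
\]
By Bessel's inequality,
\begin{equation}\label{eq:bessel2}
\sum_{j=1}^M\varphi_j(u)^2\le\varphi_0(u)\le1 .
\end{equation}
For $z,z'\in\mathbb N^d$, let $D(z,z')=\{i:z^i\ne z'^i\}$. Given a set $\mathcal Z\subset\mathbb N^d$ of at most $n$ points, define
\[
K_j=\big(\varphi_j([d]\setminus D(z,z'))\big)_{z,z'\in\mathcal Z},\qquad K=\mathrm{Id}+K_0,\qquad I_j=\|K^{-1/2}K_jK^{-1/2}\|_F^2,
\]
where $\|\cdot\|_F$ is the Frobenius norm. We have $K_j=\sum_vh_j(v)E_v$, where the matrices
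\[
E_v=|\cV|^{-1}\big(\un_{v\cap D(z,z')=\emptyset}\big)_{z,z'\in\mathcal Z}
\]
are positive semidefinite with trace at most $n/|\cV|$. In particular, $-K_0\preceq K_j\preceq K_0$.

\begin{lemma}\label{lem:low}
Assume that $\varphi_1,\dots,\varphi_M$ are orthogonal in $L^2(a)$, with $\|\varphi_j\|_a^2\ge\lambda>0$. Assume also that $\sum_{j=1}^MI_j\le\cI$ for every $\mathcal Z$. Then
\[
\cR_n(a)\ge\frac{c_0\,\delta}{\log(e/\delta)},\qquad\text{where }\ \delta=\lambda\min\Big\{\frac1d,\frac{M^2}{\cI}\Big\}.
\]
To bound the risk of a given random design $x_1,\dots,x_n$ in this way, it suffices that $\sum_jI_j\le\cI$ for $\mathcal Z=\{(\lceil Bx_k^i\rceil)_{i\le d}:k\le n\}$, with probability tending to $1$ as the integer $B$ tends to infinity.
\end{lemma}

\begin{proof}
\textbf{Step 1: The prior.}
Let $\epsilon^2=\frac1{24}\min\{1/(Md),M/\cI\}$. Let $\Omega$ be the set of $\alpha\in\{-1,1\}^M$ such that $|\epsilon\sum_j\alpha_jh_j|\le1/2$ on $\cV$. By Hoeffding's inequality, the proportion of vectors outside $\Omega$ is at most $2^{d+1}e^{-3d}\le1/4$. For $\alpha\in\Omega$, define $s^\alpha\in\Delta_q$ by
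\[
s_v^\alpha=\frac12\un_{v=[d]}+\frac{\un_{v\in\cV}}{2|\cV|}\Big(1+\epsilon\sum_{j=1}^M\alpha_jh_j(v)\Big).
\]
Draw $\alpha$ uniformly in $\Omega$. With independent standard Gaussian variables $\gamma_v(\cdot)$, set
\[
g(x)=\sum_v\sqrt{s_v^\alpha}\;\gamma_v\big((\lceil Bx^i\rceil)_{i\in v}\big).
\]

\noindent\textbf{Step 2: Testing the signs.}
Condition on a design with $\sum_jI_j\le\cI$. Given $\alpha$, the values of $g$ on the distinct visited cells form a centered Gaussian vector with covariance
\[
\mathsf C_\alpha=\frac12\Big(K+\epsilon\sum_j\alpha_jK_j\Big)\succeq K/4 .
\]
If $\alpha,\alpha'\in\Omega$ differ only in coordinate $j$, the sum of the two Kullback--Leibler divergences between these laws is
\[
\frac{\epsilon^2}2\tr\big(\mathsf C_\alpha^{-1}K_j\mathsf C_{\alpha'}^{-1}K_j\big)\le8\epsilon^2I_j .
\]
By Pinsker's inequality, their total variation distance is at most $\sqrt{2\epsilon^2I_j}$. For each $j$, there are at least $2^{M-2}$ such unordered pairs. Hence any estimate of $\alpha_j$ is wrong with probability at least $(1-\sqrt{2\epsilon^2I_j})/4$. By the Cauchy--Schwarz inequality and the choice of $\epsilon$, the expected number of wrong signs is at least $M/8$.

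Now $\Sigma(s^\alpha)=\Sigma^0+\frac\epsilon2\sum_j\alpha_j\varphi_j$, where $\Sigma^0$ does not depend on $\alpha$. Given an estimator $\hat S$, estimate $\alpha_j$ by the sign of $\langle\Sigma(\hat S)-\Sigma^0,\varphi_j\rangle_a$. By orthogonality, each wrong sign costs at least $\epsilon^2\lambda/4$ in squared norm. Therefore
\begin{equation}\label{eq:assouad}
\liminf_{B\to\infty}\E\|\Sigma(\hat S)-\Sigma(s^\alpha)\|_a^2\ge\frac{\epsilon^2\lambda M}{32}=\frac{\delta}{768}.
\end{equation}

\noindent\textbf{Step 3: Passing to bounded codes.}
For a function $y$ on $[0,1]^p$, set
\[
\mathrm{err}(y)=\max_u\big|\Var_X\big(\E_X[y(X)\mid X^i,\ i\in u]\big)-\Sigma_u(s^\alpha)\big| .
\]
We first show that $\E\,\mathrm{err}(g)^2\to0$ as $B\to\infty$. Given $\alpha$, the random variable $\E_{X,X^{(u)}}[g(X)g(X^{(u)})]$ has mean tending to $\Sigma_u(s^\alpha)$. Its variance is $O(d/B)$. Indeed, with probability at least $1-4d/B$, two independent Pick-Freeze pairs share no cell in any coordinate $i\le d$, and the values of $g$ on the two pairs are then independent. The case $u=\emptyset$ handles the squared mean of $g$, and the claim follows.

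Let $\tilde g$ be $g$ clipped to $[-\Lambda,\Lambda]$. Then $\mathrm{err}(\tilde g)\le\mathrm{err}(g)+2\|g\|_2\|g-\tilde g\|_2$. Each $g(x)$ is distributed as a standard Gaussian variable $\gamma$, so
\[
\E\big[\|g\|_2^2\|g-\tilde g\|_2^2\big]\le\big(\E\gamma^4\ \E(|\gamma|-\Lambda)_+^4\big)^{1/2}\le3e^{-\Lambda^2/4}.
\]
Thus $\limsup_B\E\,\mathrm{err}(\tilde g)^2\le12e^{-\Lambda^2/4}$.

Apply $\hat S$ to the code $f=\tilde g/\Lambda$. Its outputs are functions of those of $g$, so \eqref{eq:assouad} holds. Let $\tilde V=\Var_X(\tilde g)$, so that $|\tilde V-1|\le\mathrm{err}(\tilde g)$. If $\mathrm{err}(\tilde g)<1$, then $0<\tilde V<2$, and the closed indices $\Sigma^*$ of $f$ satisfy
\[
\|\Sigma(\hat S)-\Sigma(s^\alpha)\|_a\le\tilde V\|\Sigma(\hat S)-\Sigma^*\|_a+2\,\mathrm{err}(\tilde g).
\]
Consequently,
\[
\|\Sigma(\hat S)-\Sigma(s^\alpha)\|_a^2\le8\Lambda^2\cE_a(\hat S)+8\,\mathrm{err}(\tilde g)^2 ,
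\]
and this is trivially true if $\mathrm{err}(\tilde g)\ge1$. Taking expectations and letting $B\to\infty$, we get
\[
8\Lambda^2\sup_{|f|\le1}\E\,\cE_a(\hat S)\ge\delta/768-96e^{-\Lambda^2/4}.
\]
Since $\delta\le1$, it remains to choose $\Lambda^2=C\log(e/\delta)$ with $C$ large.
\end{proof}

\subsection{Proof of Theorem \ref{th:pf} and Theorem \ref{th:rho} $ii)$}

\noindent\textbf{Step 1: A common construction.}
Let $b\ge4$ be a power of $2$, and let $1\le k\le r$. Split $[d]$, with $d=br$, into $r$ groups of size $b$. Let $\cV$ consist of the sets $v=\{v_1,\dots,v_r\}$ with one element in each group. For $h_1,\dots,h_M$ take the products $\prod_{l\le r}\chi_l(v_l)$, where each $\chi_l$ is a row of the $b\times b$ Walsh--Hadamard matrix and exactly $k$ of the $\chi_l$ are non-constant.

Each $\varphi_j$ is a product, over the groups, of factors $b^{-1}\sum_i\chi_l(i)\un_{i\in u}$. Under $\pi_\rho$, factors from different groups are independent. Within a group, factors from different rows are orthogonal. Their squared norm is $\rho(1-\rho)/b$ for a non-constant row, and at least $\rho^2$ for the constant row. The first assumption of Lemma \ref{lem:low} therefore holds for $a=\pi_\rho$, with
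\[
M=\binom rk(b-1)^k,\qquad\lambda=\Big(\frac{\rho(1-\rho)}b\Big)^k\rho^{2(r-k)} .
\]

\noindent\textbf{Step 2: Pick-Freeze pairs.}
Take $\rho=1/2$ and $k=r$, where $r$ is the least integer with $(b-1)^{2r}\ge n$. With probability tending to $1$ as $B\to\infty$, points from different pairs share no cell in any coordinate. Since $\varphi_j(\emptyset)=0$, all the $K_j$ are then supported on the same set of at most $2n$ entries. As $K\succeq\mathrm{Id}$, inequality \eqref{eq:bessel2} gives $\sum_jI_j\le\sum_j\|K_j\|_F^2\le2n$. Hence, for fixed $b$ and $n\to\infty$,
\[
\delta=\frac{(4b)^{-r}}{br}=n^{-\frac{\log(4b)}{2\log(b-1)}+o(1)},\qquad d=O(\log n).
\]
The exponent tends to $-1/2$ as $b\to\infty$. This proves Theorem \ref{th:pf}.

\medskip
\noindent\textbf{Step 3: Arbitrary designs.}
We claim that, if $n\le8^rb^k$, then for every $\mathcal Z$
\begin{equation}\label{eq:info}
\sum_jI_j\le\cI:=2n\,b^ke^{\eta_br},
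\end{equation}
where $\eta_b>0$ depends only on $b$ and tends to $0$ as $b\to\infty$.

Let $P_v=K^{-1/2}E_vK^{-1/2}$ and $\kappa_{vv'}=\tr(P_vP_{v'})$. The $P_v$ are positive semidefinite, have trace at most $n/|\cV|$, and satisfy $\sum_vP_v\preceq\mathrm{Id}$. Hence
\begin{equation}\label{eq:kappa}
0\le\kappa_{vv'}\le n^2/|\cV|^2,\qquad\sum_{v,v'}\kappa_{vv'}\le n .
\end{equation}
We have $\sum_jI_j=\sum_{v,v'}\kappa_{vv'}Q_{vv'}$, with $Q_{vv'}=\sum_{j=1}^Mh_j(v)h_j(v')$. If $|v\cap v'|=i$, then $Q_{vv'}$ is the coefficient of $x^k$ in $(1+(b-1)x)^i(1-x)^{r-i}$. So $|Q_{vv'}|\le x^{-k}(1+bx)^i(1+x)^r$ for every $x>0$. With $y=\log b$ and $x=y/b$, this gives
\[
|Q_{vv'}|\le(b/y)^ke^{ry/b}(1+y)^i .
\]
The proportion of pairs with $|v\cap v'|=i$ is at most $\binom rib^{-i}$. Let $i_0=k+r\log(16)/y$, so that $b^{i_0}\ge2^rn$. We use the second bound in \eqref{eq:kappa} for $i\le i_0$, and the first one for $i>i_0$. Since $1+y\le b$,
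\[
\sum_{v,v'}\kappa_{vv'}(1+y)^{|v\cap v'|}\le n(1+y)^{i_0}+n^22^r\Big(\frac{1+y}b\Big)^{i_0}\le2n(1+y)^{i_0}.
\]
This proves \eqref{eq:info} with $\eta_b=y/b+(1+\log(16)\log(1+y))/y$.

\medskip
\noindent\textbf{Step 4: Choice of the parameters for $\rho>1/2$.}
Let $\chi=\rho+\sqrt{\rho(1-\rho)}$. For $\rho\in(0,1)$, we have $\chi>1$ exactly when $\rho>1/2$. Fix $b$ such that $(1-1/b)^2e^{-\eta_b}>1/\chi$. Take $k=k(r)=\lfloor(r+1)\sqrt{\rho(1-\rho)}/\chi\rfloor$, which indexes a largest term in the binomial expansion of $\chi^r$. Thus
\[
\binom rk\big(\rho(1-\rho)\big)^{k/2}\rho^{r-k}\ge\frac{\chi^r}{r+1}.
\]
Let $r$ be the largest integer with $5^rb^{k(r)}\le n$. Since $k(r+1)\le k(r)+1$, we have $n\le5b\cdot5^rb^k$. For large $n$, it follows that $1\le k\le r$ and $n\le8^rb^k$, so \eqref{eq:info} applies. Moreover $M^2/\cI\le(4/5)^r\le1/d$. Hence, for large $n$,
\[
n\delta=\frac{\lambda M^2}{2b^ke^{\eta_br}}\ge\frac{\chi^{2r}(1-1/b)^{2r}e^{-\eta_br}}{2(r+1)^2}\ge\chi^r\ge n^{\log\chi/\log(8b)} .
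\]
As $d=br\le b\log n$, Lemma \ref{lem:low} proves Theorem \ref{th:rho} $ii)$ for any positive $\varepsilon_\rho<\log\chi/\log(8b)$. \qed

\subsection{Proof of Theorem \ref{th:any} $ii)$}

\noindent\textbf{Step 1: Construction.}
Let $l=\lceil\log_2n\rceil$ and fix an integer $A\ge3$. Let $b$ be a power of $2$ in $[l^A,2l^A)$, and let $k$ be the least integer with $(b/l)^{2k}\ge n$. For large $n$, we have $k\le l$ and $2k\le b$. Set $d=2kb+1$, and identify $[d-1]$ with $\mathcal X\times\mathbb F_b$, where $\mathcal X\subset\mathbb F_b$ has $2k$ elements. As in \cite{NW}, let $T_1,\dots,T_M$ be the graphs over $\mathcal X$ of the $M=b^k$ polynomials of degree less than $k$. They have $2k$ elements each, and any $k$ points lie in at most one of them.

Take $\cV=\{v\subset[d]:d\in v\}$ and $h_j(v)=(-1)^{|v\cap T_j|}$. With $D=[d]\setminus u$,
\[
\varphi_0(u)=2^{-|D|}\un_{d\in u},\qquad\varphi_j(u)=\varphi_0(u)\un_{T_j\subset D}.
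\]
Let $a$ be uniform on the $M$ sets $[p]\setminus T_j$. Since $\varphi_j([p]\setminus T_{j'})=4^{-k}\un_{j=j'}$, the $\varphi_j$ are orthogonal in $L^2(a)$, with $\lambda=(16b)^{-k}$.

\medskip
\noindent\textbf{Step 2: Reduction to vertex covers.}
Fix $\mathcal Z$, and write $K_j=K_j'+K_j''$, where $K_j'$ keeps the entries with $|D(z,z')|\le l$. By \eqref{eq:bessel2}, $\sum_j\|K_j''\|_F^2\le n^22^{-l}\le n$.

Call $\{z,z'\}$ a $j$-edge if $|D(z,z')|\le l$ and $T_j\subset D(z,z')$. If $W_j\subset\mathcal Z$ meets every $j$-edge, then $K_j'$ has rank at most $2|W_j|$. The singular values of $K^{-1/2}K_jK^{-1/2}$ are at most $1$. By the Eckart--Young theorem, the squares of all but the $2|W_j|$ largest add up to at most $\|K^{-1/2}K_j''K^{-1/2}\|_F^2\le\|K_j''\|_F^2$. Hence
\[
\sum_jI_j\le n+2\sum_j|W_j| .
\]

\noindent\textbf{Step 3: Construction of the covers.}
We use ball growing \cite{Awer}. Pick $z_0\in\mathcal Z$, and let $\mathcal B_i=\{z\in\mathcal Z:|D(z,z_0)|\le il\}$. Since $|\mathcal Z|\le2^l$, some $i<l$ satisfies $|\mathcal B_{i+1}|\le2|\mathcal B_i|$. Put each $z\in\mathcal B_{i+1}$ into every $W_j$ such that $|T_j\cap D(z,z_0)|\ge k$. As $|D(z,z_0)|\le l^2$, each such $z$ enters at most $\binom{l^2}{k}\le l^{2k}$ covers.

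A $j$-edge $\{z,z'\}$ that meets $\mathcal B_i$ lies in $\mathcal B_{i+1}$, and satisfies $T_j\subset D(z,z_0)\cup D(z',z_0)$. One of its ends has therefore been put into $W_j$. This took at most $2|\mathcal B_i|\,l^{2k}$ insertions. We remove $\mathcal B_i$ from $\mathcal Z$ and repeat until no point is left. We obtain covers with $\sum_j|W_j|\le2nl^{2k}$.

\medskip
\noindent\textbf{Step 4: Conclusion.}
Lemma \ref{lem:low} applies with $\cI=5nl^{2k}$. Then $M^2/\cI\ge1/5\ge1/d$, so
\[
\delta=\frac{(16b)^{-k}}d=n^{-\frac A{2A-2}+o(1)},\qquad d\le5l^{A+1}.
\]
The exponent tends to $-1/2$ as $A\to\infty$. Finally, replacing $a$ by $(a+\pi_{1/2})/2$ makes it positive, and divides the risk by at most $2$. \qed

\begin{thebibliography}{99}

\bibitem{Awer} B. Awerbuch. Complexity of network synchronization. \emph{J. ACM}, 32:804--823, 1985.

\bibitem{CGGK} M. Costa, S. Gadat, X. Gendre and T. Klein. On-line Pick-Freeze Mirror algorithm for sensitivity analysis. arXiv:2512.06974, 2025.

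\bibitem{FK} V. Feldman and P. Kothari. Learning coverage functions and private release of marginals. \emph{COLT}, 2014. arXiv:1304.2079.

\bibitem{Giles} M. B. Giles. Multilevel Monte Carlo methods. \emph{Acta Numerica}, 24:259--328, 2015.

\bibitem{Gins} D. Ginsbourger, O. Roustant et al. On ANOVA decompositions of kernels and Gaussian random field paths. arXiv:1409.6008, 2014.

\bibitem{Janon} A. Janon, T. Klein, A. Lagnoux, M. Nodet and C. Prieur. Asymptotic normality and efficiency of two Sobol index estimators. \emph{ESAIM Probab. Stat.}, 18:342--364, 2014.

\bibitem{KM} E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. \emph{SIAM J. Comput.}, 22:1331--1348, 1993.

\bibitem{MDL} P. Mycek and M. De Lozzo. Multilevel Monte Carlo covariance estimation for the computation of Sobol' indices. \emph{SIAM/ASA J. Uncertain. Quantif.}, 7:1323--1348, 2019.

\bibitem{NJLS} A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.}, 19:1574--1609, 2009.

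\bibitem{NW} N. Nisan and A. Wigderson. Hardness vs randomness. \emph{J. Comput. System Sci.}, 49:149--167, 1994.

\bibitem{Owen} A. B. Owen. Variance components and generalized Sobol' indices. \emph{SIAM/ASA J. Uncertain. Quantif.}, 1:19--41, 2013. Numbering as in arXiv:1205.1774.

\bibitem{Sobol} I. M. Sobol'. Global sensitivity indices for nonlinear mathematical models and their Monte Carlo estimates. \emph{Math. Comput. Simulation}, 55:271--280, 2001.

\bibitem{Tsy03} A. B. Tsybakov. Optimal rates of aggregation. \emph{COLT}, 2003.

\bibitem{Tsy09} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{ZC} J. Zhang and X. Chen. Nested simulation methods for Sobol' index estimation: bias correction, budget allocation, and Latin hypercube sampling. arXiv:2607.05809, 2026.

\end{thebibliography}

\end{document}
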